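# Identification of Time-Varying Output Feedback in Continuous-Time Stochastic Regression Models Using a Constant Sampling Interval

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers a continuous-time stochastic regression model with standard Wiener noise, whose drift is a time-varying function of the current output. The question is what data sampled at a constant interval reveal about the drift between the sampling instants. For a scalar output, the drift is taken to be affine plus a nonlinear term satisfying certain boundedness conditions. This covers every compactly supported $C^1$ nonlinearity and every spatially periodic $C^1$ drift. It is proved that the one-step transition law determines the drift at all intermediate times, up to a change of origin, scale and clock that is trivial at the sampling instants. Vector outputs are treated for gradient nonlinearities, and for compactly supported ones when the affine part is known. The key step shows that the initial-to-final map of a heat equation determines a bounded measurable time-dependent potential up to a function of time, in every dimension and without any decay assumption. For stable scalar models with time-periodic, compactly supported nonlinear regressors, a nonlinear least squares (LS) algorithm has almost sure error $O(\sqrt{\log\log N/N})$ and recovers the support of the parameter. This holds even when the nonlinear regressors vanish at every sampling instant.

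**Keywords** Aliasing, continuous-time model, initial-to-final inverse problem, least squares, parameter identification, sampling data, time-varying feedback.

## 1 Introduction

The estimation of parameters under feedback is a basic problem of system identification, and for discrete-time stochastic regression models it has a mature theory[1]. Physical models, however, evolve in continuous time and are recorded at separate instants[2]. What the system does between two samples is not observed.

One approach treats this unobserved part as an error and makes it small. Zhu, et al.[3] analyzed the LS algorithm in this way, and Xie, et al.[4] combined it with compressed sensing to estimate a sparse parameter. The analysis in [4] requires sampling intervals with $\sum_k\delta_k^4<\infty$, so the sampling rate must grow without bound. It also imposes an excitation condition on the compressed regressors at the sampling instants. In the simulation of [4], whose regressors include periodic signals, constant intervals give larger errors. This raises two questions. Is the behavior between samples really lost at a constant interval? Must the regressors be exciting at the sampling instants?

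For time-invariant systems, the first question is the aliasing problem. It has been studied for linear models[5–7] and for deterministic nonlinear models[8]. Time-homogeneous diffusions have been identified at a fixed interval, mainly under reversibility[9–11]. These works rely on the one-step operator being the exponential of a single generator. For a time-varying system it is a time-ordered product, and a product usually says little about its factors. For example, the one-step law of a scalar system with drift $a(t)x+u(t)$ depends on the functions $a$ and $u$ through only three numbers.

The closest results for time-varying coefficients come from inverse problems. Caro and Ruiz[12] recovered a time-dependent Schrödinger potential from the initial-to-final map, in dimension at least two and under super-exponential decay. The decay was relaxed for time-independent potentials in [13]. Alberola, et al.[14] studied the corresponding problem for the heat operator, using exponentially growing solutions as in [12]. We know of no earlier uniqueness theorem for time-dependent potentials that are merely bounded. A scalar output, as in [4], leads to dimension one. There the data and the unknown both depend on two variables, and the potential need not decay even when the nonlinearity has compact support.

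This paper answers both questions in the negative for a large class of output feedback systems. The main contributions are as follows.

1) We classify the drifts in the class of Definition 2.4 that have the same one-step transition law (Theorem 4.5). They differ exactly by a change of frame that is trivial at the sampling instants. If the affine part is known or time-invariant, and the nonlinear part has zero spatial mean, the drift is unique (Corollary 4.6). Neither the interval nor the drift has to be small. For vector outputs with a known affine part, we also identify every compactly supported $C^2$ nonlinearity, gradient or not (Theorem 4.7).

2) We solve the initial-to-final uniqueness problem for the heat equation with bounded measurable time-dependent potentials, in every dimension (Theorem 4.3). The potentials may be complex and matrix-valued. The proof shows that the initial-to-final map fixes the norm of every solution at every intermediate time, up to a constant factor. The factor is the same for all exponential weights, and this forces the map between the two families of solutions to be local.

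3) For stable scalar models with time-periodic, compactly supported nonlinear regressors, we obtain strong consistency, a convergence rate and exact support recovery at a constant interval (Theorem 4.9). No excitation condition on the sampled regressors is used.

Several ingredients are classical. The passage from a gradient drift to a potential was used for drift reconstruction in [15]. Lemma 4.1 is an operator form of the convexity estimates of Agmon and Nirenberg[16], and convexity with exponential weights is central in [17]. Theorem 4.7 adapts the high-velocity method of Enss and Weder[18].

Section 2 collects the preliminaries and describes the model. Section 3 gives the algorithm and its assumptions. Section 4 contains the results and their proofs, Section 5 works through an example, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Some Preliminaries

#### 2.1.1 Operator Theory

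Let $\mathcal H=L^2(\mathbb R^q;\mathbb C^r)$, with inner product linear in its first argument. For a bounded operator $U$, write $|U|=(U^*U)^{1/2}$. A bounded matrix function is identified with the operator of multiplication by it. We use the Heinz–Kato inequality.

**Lemma 2.1** (see [19]) *Let $R_1,R_2$ be bounded nonnegative operators. If $\|J\|\le B$ and $\|R_1Jf\|\le B\|R_2f\|$ for all $f$, then $\|R_1^\alpha Jf\|\le B\|R_2^\alpha f\|$ for all $f$ and $0<\alpha\le1$.*

#### 2.1.2 The Heat Equation

Let $V(t,x)$ be a measurable complex $r\times r$ matrix function on $[0,h]\times\mathbb R^q$ with $\|V(t,x)\|\le M$, where $M>0$. The propagator of $\partial_tw=\frac12\Delta w+Vw$ on $\mathcal H$ is defined by

$$U(t,s)=\mathrm e^{(t-s)\Delta/2}+\int_s^t\mathrm e^{(t-t')\Delta/2}V(t')U(t',s)\,dt',\qquad U(t)=U(t,0).\tag{1}$$

Let $\gamma_t$ be the density of $N(0,tI_q)$. Iterating (1) shows that $U(t,s)$ has a kernel satisfying

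$$\|K(t,y;s,x)-\gamma_{t-s}(y-x)I_r\|\le\big(\mathrm e^{M(t-s)}-1\big)\gamma_{t-s}(y-x).\tag{2}$$

For real scalar $V$, the Feynman–Kac formula also gives

$$\mathrm e^{-Mh}\gamma_h(y-x)\le K(h,y;0,x)\le\mathrm e^{Mh}\gamma_h(y-x).\tag{3}$$

**Lemma 2.2** (backward uniqueness, see [20, 21]) *Let $w\in C([0,t];L^2)\cap L^2(0,t;H^1)$ be a weak solution of $\partial_sw=\frac12\Delta w+\beta\cdot\nabla w+Ww$, where the vector field $\beta$ and the matrix $W$ are bounded and measurable. If $w(t)=0$, then $w\equiv0$.*

Let $\mathcal D$ be the set of compactly supported elements of $\mathcal H$. For $\xi\in\mathbb R^q$, put $\omega_\xi(x)=1+\mathrm e^{\xi^{\mathrm T}x}$, and let $\mathcal H_\xi$ be the space with norm $\|\omega_\xi f\|$. All derivatives of $\log\omega_\xi$ of positive order are bounded. Hence $\omega_\xi U(t)\omega_\xi^{-1}$ is the propagator of an equation of the type in Lemma 2.2. So is its adjoint, after time reversal. The adjoint is therefore injective, and

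$$U(t)\mathcal D\ \text{ is dense in }\mathcal H_\xi\quad\text{for all }t\text{ and }\xi.\tag{4}$$

#### 2.1.3 Stochastic Processes

The next lemma combines the drift criterion and the ergodic theorem for Markov chains with the usual compactness argument for uniform laws of large numbers.

**Lemma 2.3** (see [22, 23]) *Let $\{x_k\}$ be a real Markov chain whose transition density has a positive lower bound on every bounded set. Suppose that $\mathbb E(|x_1|\mid x_0=x)\le\lambda|x|+c$ with $\lambda<1$. Then the chain has an invariant law $\Pi$ with positive density. If $F(\alpha,x,y)$ is bounded and continuous, with $\alpha$ in a compact metric space, then for every initial law*

$$\sup_\alpha\Big|\frac1N\sum_{k<N}F(\alpha,x_k,x_{k+1})-\mathbb E_\Pi F(\alpha,x_0,x_1)\Big|\to0\quad\text{a.s.}$$

### 2.2 Continuous-Time Stochastic Regression Model

Consider the model

$$do_t=b(t,o_t)\,dt+dn_t,\qquad o_t\in\mathbb R^q,\tag{5}$$

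where $n_t$ is a standard Wiener process independent of $o_0$. For $q=1$ and $b=\theta^{\mathrm T}\varphi$, this is the regression model of [4] with the feedback regressor $\varphi_t=\varphi(t,o_t)$. The output is sampled at $t_k=kh$, where $h>0$ is arbitrary and fixed.

Some structure on the regressor is necessary at a constant interval. For example, the pairs $(\theta,\varphi_t)=(3,1)$ and $(2,1+\sin^2(\pi t/h))$ produce identical data $\{o_{t_k},\varphi_{t_k}\}$.

Let $P_b(x,\cdot)$ be the law of $o_h$ given $o_0=x$. If $b$ has period $h$ in time, then $P_b$ is the transition kernel of the samples. Our problem is to determine $b$ on all of $[0,h]\times\mathbb R^q$ from $P_b$.

**Definition 2.4** A drift is *admissible* if

$$b(t,x)=a(t)x+u(t)+\nabla\psi(t,x),$$

where $a(t)\in\mathbb R$ and $u(t)\in\mathbb R^q$ are continuous, $\psi\in C^{1,2}([0,h]\times\mathbb R^q)$, and

$$\nabla\psi,\qquad\nabla^2\psi,\qquad\partial_t\psi+a(t)x^{\mathrm T}\nabla\psi$$

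are bounded. The nonlinear part $\nabla\psi$ is *centered* if, for each $t$, its average over $[-R,R]^q$ tends to zero as $R\to\infty$.

**Remark 2.5** For $q=1$ the gradient form is no restriction. The following drifts are admissible.

1) $a(t)x+u(t)+g(t,x)$, where $g$ is any $C^1$ function vanishing for large $|x|$. This includes expansions in local basis functions, a natural source of sparse regressors.

2) Any $C^1$ drift with a fixed period in $x$, its spatial mean being placed in $u(t)$. A time-invariant $C^1$ term that is bounded with bounded derivative, such as $-\tanh x$, may be added.

There is an evident way to change $b$ without changing $P_b$.

**Definition 2.6** A *frame* is a map $(t,x)\mapsto(\tau(t),\sigma(t)x+\mu(t))$, where $\sigma>0$ and $\mu$ are $C^1$, $\sigma(0)=1$, $\mu(0)=0$ and $\tau(t)=\int_0^t\sigma^2ds$. It is *stroboscopic* if $\tau(h)=h$, $\sigma(h)=1$ and $\mu(h)=0$.

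Inverses and compositions of frames are frames. If $o_t$ solves (5), then $\widetilde o_{\tau(t)}=\sigma(t)o_t+\mu(t)$ solves (5) with another standard Wiener process and with the transformed drift

$$\widetilde b(\tau(t),\sigma x+\mu)=\sigma^{-2}\big(\sigma b(t,x)+\dot\sigma x+\dot\mu\big).\tag{6}$$

A stroboscopic frame leaves $o_0$ and $o_h$ unchanged, so it preserves $P_b$.

## 3 LS Algorithm Based on a Constant Sampling Interval

For parameter estimation we take $q=1$ and $b=\theta^{\mathrm T}\varphi(t,x)$, where the function $\varphi$ is known and $\theta\in\mathbb R^m$ is unknown and possibly sparse. Regard $\mathcal G=L^2(\mathbb R,\mathrm e^{-\nu^2}d\nu;\mathbb C)$ as a real Hilbert space. Define the one-step predictor $\Phi_\vartheta(x)\in\mathcal G$ by

$$\Phi_\vartheta(x)(\nu)=\frac1{1+x^2}\int\mathrm e^{\mathrm i\nu y}P_{\vartheta^{\mathrm T}\varphi}(x,dy).$$

**Algorithm 1** LS algorithm with a constant sampling interval

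**Input:** the samples $o_{t_0},\cdots,o_{t_N}$ and a closed ball $\Theta\subset\mathbb R^m$.

**Output:** the estimate $\theta_N$.

**Step 1** Transformation: $z_{k+1}(\nu)=\mathrm e^{\mathrm i\nu o_{t_{k+1}}}/(1+o_{t_k}^2)$ for $0\le k<N$.

**Step 2** Estimation:

$$\widehat\theta_N\in\arg\min_{\vartheta\in\Theta}\sum_{k<N}\|z_{k+1}-\Phi_\vartheta(o_{t_k})\|_{\mathcal G}^2.\tag{7}$$

**Step 3** Selection: obtain $\theta_N$ by setting to zero the entries of $\widehat\theta_N$ with absolute value below $N^{-1/4}$.

**Remark 3.1** Step 2 is conditional LS[24] applied to the characteristic function. The predictor is found by solving a backward Kolmogorov equation over one interval, so the regressor is never frozen between samples. The criterion is in general nonconvex, and we make no claim about the cost of minimizing it. What is new is the proof that it identifies $\theta$.

The following assumptions are used only in Lemma 4.8 and Theorem 4.9.

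**Assumption 3.2** The regressor is $\varphi(t,x)=[x,1,g_3(t,x),\cdots,g_m(t,x)]^{\mathrm T}$. The functions $g_j$ are $C^2$, linearly independent, $h$-periodic in $t$, and zero for $|x|\ge\rho$, for some $\rho>0$.

**Assumption 3.3** The true parameter $\theta$ lies in $\Theta$, and its first entry $\theta^{(1)}$ is negative.

**Remark 3.4** Under Assumption 3.2 the sampler always meets the same phase of the regressor. Linear independence is required only on $[0,h]\times\mathbb R$, so the functions $g_j(t_k,\cdot)$ may all be zero. The initial output is arbitrary.

## 4 Identifiability and Performance Results

We begin with a three-lines inequality whose constant does not depend on the self-adjoint part of the equation.

**Lemma 4.1** *Let $A_1,A_2$ be bounded self-adjoint operators and let $M>0$. Let $Y(t)$, $0\le t\le h$, be a Lipschitz family of bounded operators such that, for each $v\in\mathcal H$ and almost every $t$,*

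$$\Big\|\frac d{dt}Y(t)v-\big(A_1Y(t)-Y(t)A_2\big)v\Big\|\le M\|Y(t)\|\,\|v\|.$$

*Then*

$$\|Y(t)\|\le C_0\max\{\|Y(0)\|,\|Y(h)\|\},\qquad C_0=2\mathrm e^{2\pi M^2h^2}.$$

*Proof* Put

$$\Lambda=8\pi M^2,\quad w(t)=\mathrm e^{-\Lambda t(h-t)},\quad S=\max_tw(t)\|Y(t)\|,\quad S_0=\max\{\|Y(0)\|,\|Y(h)\|\}.$$

Fix $t_*\in(0,h)$ and unit vectors $v,v'$. On the strip $z=t+\mathrm is$, $0\le t\le h$, define

$$E(z)=w(t_*)\exp\Big\{\Lambda(2t_*-h)(z-t_*)+\frac\Lambda2(z-t_*)^2\Big\},\qquad f(z)=E(z)\big\langle\mathrm e^{\mathrm isA_1}Y(t)\mathrm e^{-\mathrm isA_2}v,v'\big\rangle.$$

Expanding the quadratic $\log w$ at $t_*$ gives

$$|E(z)|=w(t)\mathrm e^{-\Lambda|z-t_*|^2/2}.$$

Thus $f$ is bounded and locally Lipschitz, and $|f|\le S_0$ on the boundary of the strip.

Let $\bar\partial=\frac12(\partial_t+\mathrm i\partial_s)$. Since $E$ is entire, almost everywhere we have

$$\bar\partial f=\tfrac12E(z)\big\langle\mathrm e^{\mathrm isA_1}(\dot Y-A_1Y+YA_2)\mathrm e^{-\mathrm isA_2}v,v'\big\rangle,\qquad|\bar\partial f|\le\frac{MS}2\mathrm e^{-\Lambda|z-t_*|^2/2}.$$

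Let $f_1(z)=\frac1\pi\int\frac{\bar\partial f(\zeta)}{z-\zeta}\,d^2\zeta$, the integral being over the strip. This function is continuous, and $\bar\partial f_1=\bar\partial f$ in the strip. The convolution of two nonnegative radially decreasing functions is largest at the origin, so

$$|f_1(z)|\le\frac{MS}{2\pi}\int_{\mathbb C}\frac{\mathrm e^{-\Lambda|\zeta|^2/2}}{|\zeta|}\,d^2\zeta=MS\sqrt{\frac\pi{2\Lambda}}=\frac S4.$$

The function $f-f_1$ is holomorphic in the open strip, and bounded and continuous on its closure. The maximum principle gives $|f-f_1|\le S_0+S/4$. Hence $|f(t_*)|\le S_0+S/2$.

Taking the supremum over $v,v'$ and $t_*$ yields $S\le2S_0$. Since $w\ge\mathrm e^{-\Lambda h^2/4}$, the lemma follows. ∎

Consequently, the final propagator fixes the size of every solution at every earlier time.

**Lemma 4.2** *For the propagator (1), all $f\in\mathcal H$ and $0<t\le h$,*

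$$C_0^{-1}\big\||U(h)|^{t/h}f\big\|\le\|U(t)f\|\le C_0\big\||U(h)|^{t/h}f\big\|.\tag{8}$$

*Proof* Replace $\Delta/2$ in (1) by the bounded Fourier multiplier $A_l=\max\{\Delta/2,-l\}$, and call the resulting propagator $U_l(t)$. It is boundedly invertible, so $L=h^{-1}\log|U_l(h)|$ is bounded and self-adjoint.

Set $Y(t)=U_l(t)\mathrm e^{-tL}$. Then $Y(0)=I$, $Y(h)$ is unitary, and

$$\dot Y=A_lY-YL+VY,\qquad\frac d{dt}Y^{-1}=LY^{-1}-Y^{-1}A_l-Y^{-1}V.$$

Lemma 4.1 gives $\|Y(t)\|\le C_0$ and $\|Y(t)^{-1}\|\le C_0$. This is (8) for $U_l$.

Since $\|\mathrm e^{tA_l}-\mathrm e^{t\Delta/2}\|\le\mathrm e^{-lt}$, equation (1) yields

$$\|U_l(t)-U(t)\|\le\mathrm e^{-lt}+\frac{M\mathrm e^{Mh}}l+M\int_0^t\|U_l(s)-U(s)\|ds.$$

By the Gronwall inequality, $U_l(t)\to U(t)$ in norm for each $t>0$ as $l\to\infty$. By continuity of the functional calculus, $|U_l(h)|^{t/h}\to|U(h)|^{t/h}$ in norm. So (8) passes to the limit. ∎

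We can now solve the inverse problem for the heat equation. The multipliers at the two ends and the matrix values will both be needed later.

**Theorem 4.3** *Let $q,r\ge1$. Let $V_1,V_2$ be bounded measurable complex $r\times r$ potentials on $[0,h]\times\mathbb R^q$, with propagators $U_1,U_2$. Suppose that*

$$U_1(h)J_0=J_hU_2(h)\tag{9}$$

*for bounded measurable matrix functions $J_0(x)$ and $J_h(x)$. Then there is a Lipschitz matrix function $C(t)$, independent of $x$, such that almost everywhere*

$$J_0=C(0),\qquad J_h=C(h),\qquad\dot C(t)=V_1(t,x)C(t)-C(t)V_2(t,x).\tag{10}$$

*Proof* Let $M$ bound $V_1,V_2$, let $B$ bound $J_0,J_h$, and put $C_1=C_0^2B$.

*Step 1: A bounded map between solutions.* By (9), $\||U_1(h)|J_0f\|\le B\||U_2(h)|f\|$. Lemmas 2.1 and 4.2 give

$$\|U_1(t)J_0f\|\le C_0\big\||U_1(h)|^{t/h}J_0f\big\|\le C_0B\big\||U_2(h)|^{t/h}f\big\|\le C_1\|U_2(t)f\|.\tag{11}$$

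The range of $U_2(t)$ is dense by (4). Hence there is a unique bounded operator $T_t$ with

$$T_tU_2(t)=U_1(t)J_0.\tag{12}$$

It satisfies $\|T_t\|\le C_1$, $T_0=J_0$ and $T_h=J_h$.

*Step 2: Exponential weights.* For $\xi\in\mathbb R^q$ define

$$(G_tw)(x)=\mathrm e^{\xi^{\mathrm T}x+t\|\xi\|^2/2}w(x+t\xi).$$

Let $U_j^\xi$ be the propagator for the potential $V_j(t,x+t\xi)$. The Gaussian density satisfies $G_t\gamma_t=\gamma_t$. Applying this to each term in the iteration of (1) gives

$$G_tU_j(t)f=U_j^\xi(t)G_0f,\qquad f\in\mathcal D.$$

As $G_0\mathcal D=\mathcal D$, equation (9) implies $U_1^\xi(h)J_0=J_h(\cdot+h\xi)U_2^\xi(h)$. The bounds $M$ and $B$ are unchanged. Therefore (11) holds for $U_1^\xi,U_2^\xi$ with the same constant. Since $\|G_tw\|=\mathrm e^{-t\|\xi\|^2/2}\|\mathrm e^{\xi^{\mathrm T}x}w\|$, we obtain

$$\|\mathrm e^{\xi^{\mathrm T}x}T_tU_2(t)f\|\le C_1\|\mathrm e^{\xi^{\mathrm T}x}U_2(t)f\|,\qquad f\in\mathcal D.$$

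Given $v\in\mathcal D$, use (4) to choose $f_l\in\mathcal D$ with $U_2(t)f_l\to v$ in $\mathcal H_\xi$. Then $T_tU_2(t)f_l\to T_tv$ in $\mathcal H$. Fatou's lemma along a subsequence gives

$$\|\mathrm e^{\xi^{\mathrm T}x}T_tv\|\le C_1\|\mathrm e^{\xi^{\mathrm T}x}v\|,\qquad v\in\mathcal D,\quad\xi\in\mathbb R^q.\tag{13}$$

*Step 3: Locality.* Let $v\in\mathcal D$ be supported in a half-space $\{\xi^{\mathrm T}x\le c\}$. By (13),

$$\|\mathrm e^{R(\xi^{\mathrm T}x-c)}T_tv\|\le C_1\|v\|\qquad\text{for all }R>0.$$

Letting $R\to\infty$ shows that $T_tv$ is supported in the same half-space. The same holds for the opposite half-space, so $T_t$ commutes with the indicator function of every half-space. It then commutes with the indicators of boxes, and hence with all bounded scalar multiplications. Thus $T_t$ is multiplication by a matrix function $T_t(x)$ bounded by $C_1$.

*Step 4: Independence of $x$.* For $s<t$, (12) and the density of the range of $U_2(s)$ give $T_tU_2(t,s)=U_1(t,s)T_s$. In terms of kernels,

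$$T_t(y)K_2(t,y;s,x)=K_1(t,y;s,x)T_s(x)\quad\text{for almost every }(x,y).$$

Dividing by $\gamma_{t-s}(y-x)$ and using (2), we get

$$\|T_t(y)-T_s(x)\|\le2C_1\big(\mathrm e^{M(t-s)}-1\big)\quad\text{for almost every }(x,y).$$

Fixing one of the two times and letting the other approach it shows that each $T_t$ is a constant matrix $C(t)$. The same inequality shows that $C$ is Lipschitz.

Finally, $C(t)U_2(t)f$ solves the equation with potential $V_1$, by (12). Hence $(\dot C+CV_2-V_1C)U_2(t)f=0$ almost everywhere. Taking $f$ in a countable dense set and using (4) proves (10). ∎

**Remark 4.4** Take $r=1$ and $J_0=J_h=1$. Two bounded measurable potentials then have the same initial-to-final map if and only if $V_1-V_2=c(t)$ with $\exp\int_0^hc\,dt=1$. No decay, smoothness or smallness is required, and $q=1$ is included.

The next theorem is our main result on the model (5).

**Theorem 4.5** *Let $h>0$ and $q\ge1$, and let $b_1,b_2$ be admissible. Then $P_{b_1}=P_{b_2}$ if and only if $b_2$ is the transform (6) of $b_1$ by a stroboscopic frame.*

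*Proof* Sufficiency was shown in Section 2.2. For necessity, we first bring an admissible drift $b$ to a normal form. Choose the frame with

$$\sigma(t)=\exp\Big(-\int_0^ta\,ds\Big),\qquad\dot\mu=-\sigma u+\sigma^2c,\tag{14}$$

where the constant vector $c$ is fixed by $\mu(h)=0$. Put $H=\tau(h)$. By (6), the transformed drift on $[0,H]$ is $\nabla\Psi$, where

$$\Psi(\tau(t),z)=\psi(t,x)+c^{\mathrm T}z,\qquad z=\sigma x+\mu.$$

The chain rule gives $\sigma^2\partial_\tau\Psi=\partial_t\psi+(ax+u-\sigma c)^{\mathrm T}\nabla\psi$. Hence $\nabla\Psi$, $\nabla^2\Psi$ and $\partial_\tau\Psi$ are bounded. We write $t$ again for the new time, and define the bounded continuous potential

$$V=-\partial_t\Psi-\tfrac12\Delta\Psi-\tfrac12\|\nabla\Psi\|^2.\tag{15}$$

Start the transformed system at $(t,x)$. By the Girsanov theorem and the Itô formula, its law has the density

$$\exp\Big\{\Psi(H,X_H)-\Psi(t,x)+\int_t^HV(s,X_s)ds\Big\}$$

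with respect to the law of $X_s=x+n_s-n_t$. This density has mean one, so

$$\Psi(t,x)=\log\mathbb E\exp\Big\{\Psi(H,X_H)+\int_t^HV(s,X_s)ds\Big\}.\tag{16}$$

It also shows that the transformed system has the transition density

$$\widetilde p(x,y)=\mathrm e^{\Psi(H,y)-\Psi(0,x)}K(H,y;0,x).\tag{17}$$

The density of $P_b$ is $p_b(x,y)=\sigma(h)^q\,\widetilde p(x,\sigma(h)y)$. By (3),

$$\log p_b(x,y)=-\frac{\|\sigma(h)y-x\|^2}{2H}+O(1+\|x\|+\|y\|).\tag{18}$$

Now suppose that $P_{b_1}=P_{b_2}$. Comparing the quadratic terms in (18) gives $H_1=H_2=H$ and $\sigma_1(h)=\sigma_2(h)$. The two frames (14) thus agree at both ends of the interval, and $\widetilde p_1=\widetilde p_2$.

Put $\beta=\Psi_2-\Psi_1$. By (3) and (17), $\beta(H,y)-\beta(0,x)$ is bounded in $(x,y)$. So both $\beta(0,\cdot)$ and $\beta(H,\cdot)$ are bounded, and (17) reads

$$U_1(H)\mathrm e^{\beta(0,\cdot)}=\mathrm e^{\beta(H,\cdot)}U_2(H).$$

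By Theorem 4.3, $\beta(H,\cdot)$ is constant and $\dot C=(V_1-V_2)C$ with $C(0)>0$. The Gronwall inequality shows that $C$ never vanishes. Hence $V_1-V_2$ depends only on time. By (16), so does $\Psi_1-\Psi_2$, and the two normal forms have the same drift.

The first frame followed by the inverse of the second is stroboscopic, and it transforms $b_1$ into $b_2$. ∎

**Corollary 4.6** *Let $b_1,b_2$ be admissible with centered nonlinear parts. Suppose that $a_1-a_2$ and $u_1-u_2$ are constant in time, as happens when the affine part is known or time-invariant. Then $P_{b_1}=P_{b_2}$ implies $b_1=b_2$ on $[0,h]\times\mathbb R^q$.*

*Proof* The equality $\sigma_1(h)=\sigma_2(h)$ gives $\int_0^h(a_1-a_2)dt=0$, so $a_1=a_2=a$. The stroboscopic frame constructed above is then a translation:

$$b_2(t,x+\mu(t))=b_1(t,x)+\dot\mu(t),\qquad\mu(0)=\mu(h)=0.$$

Averaging over large cubes removes the nonlinear parts and leaves $\dot\mu=a\mu+u_2-u_1$. Thus

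$$0=\mu(h)=(u_2-u_1)\int_0^h\mathrm e^{\int_t^ha\,ds}dt.$$

Hence $u_1=u_2$ and $\mu\equiv0$. ∎

For compactly supported nonlinearities and a known affine part, the gradient assumption can be dropped.

**Theorem 4.7** *Let $q\ge1$ and $b_j(t,x)=A(t)x+u(t)+g_j(t,x)$ for $j=1,2$. Suppose that the matrix $A$ and the vector $u$ are continuous, and that $g_j$ is $C^2$ with compact support in $[0,h]\times\mathbb R^q$. Then $P_{b_1}=P_{b_2}$ implies $g_1=g_2$.*

*Proof* The case $q=1$ follows from Corollary 4.6, so let $q\ge2$. Fix $t_*\in(0,h)$ and a unit vector $e$, and define

$$\dot\lambda=-A^{\mathrm T}\lambda,\quad\lambda(t_*)=e,\qquad\dot\ell=A\ell+\lambda,\quad\ell(t_*)=0.$$

Then $\dot\ell(t_*)=e$. Since $\frac d{dt}(\lambda^{\mathrm T}\ell)=\|\lambda\|^2$, we also have $\|\ell(t)\|\ge c|t-t_*|$ for some $c>0$.

Let $dX=(AX+u)dt+dn$ with $X_0=x$, and put $X^R=X+R\ell$. Because $d(\lambda^{\mathrm T}X)=\lambda^{\mathrm T}(u\,dt+dn)$, the Cameron–Martin density for adding the drift $R\lambda$ to the linear system depends only on the two endpoints of the path. Integrate this function of the endpoints against $P_{b_j}(x+R\ell(0),\cdot)$. By the Girsanov theorem, the result is $\mathbb E\,\mathrm e^{Z_j^R}$, where

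$$Z_j^R=\int_0^hg_j(t,X_t^R)^{\mathrm T}(dn_t+R\lambda\,dt)-\frac12\int_0^h\|g_j(t,X_t^R)\|^2dt.$$

Therefore

$$\mathbb E\,\mathrm e^{Z_1^R}=\mathbb E\,\mathrm e^{Z_2^R}.\tag{19}$$

Fix a ball containing the spatial supports of $g_1$ and $g_2$. The path $X^R$ lies in it only when $|t-t_*|\le\zeta/R$, where $\zeta=c'(1+\sup_t\|X_t\|)$ has all exponential moments. Hence the stochastic integral and the last term of $Z_j^R$ tend to zero in probability, and the remaining term is $O(\zeta)$. The substitution $t=t_*+s/R$ gives

$$Z_j^R\to I_j(X_{t_*})\ \text{ in probability},\qquad I_j(z)=\int_{\mathbb R}e^{\mathrm T}g_j(t_*,z+se)ds.$$

As $g_j$ is bounded, the variables $\mathrm e^{Z_j^R}$ are bounded in every $L^p$, $p<\infty$. So (19) yields $\mathbb E\,\mathrm e^{I_1(X_{t_*})}=\mathbb E\,\mathrm e^{I_2(X_{t_*})}$.

The vector $X_{t_*}$ is Gaussian with a fixed nonsingular covariance, and its mean ranges over $\mathbb R^q$ as $x$ varies. Gaussian convolution is injective on bounded functions, so $I_1=I_2$. By the Fourier slice theorem, the Fourier transform of $(g_2-g_1)(t_*,\cdot)$ at $\kappa$ is orthogonal to every $e\perp\kappa$. Thus $g_2-g_1$ is curl-free. Since $q\ge2$, we can write $g_2-g_1=\nabla\beta$ with $\beta$ vanishing outside the ball.

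The Itô formula now gives

$$Z_2^R-Z_1^R=\beta(h,X_h^R)-\beta(0,X_0^R)+\int_0^hW(t,X_t^R)dt,$$

where

$$W=-\partial_t\beta-\tfrac12\Delta\beta-(Ax+u)^{\mathrm T}\nabla\beta-\tfrac12\big(\|g_2\|^2-\|g_1\|^2\big)$$

also vanishes outside the ball. The two boundary terms are zero unless $R\min\{t_*,h-t_*\}\le\zeta$. Hence $R(Z_2^R-Z_1^R)$ is $O(\zeta)$, and it converges a.s. to $\int W(t_*,X_{t_*}+se)ds$. Multiplying the difference of the two sides of (19) by $R$ and using uniform integrability, we obtain

$$\mathbb E\Big[\mathrm e^{I_1(X_{t_*})}\int_{\mathbb R}W(t_*,X_{t_*}+se)ds\Big]=0.$$

As before, all line integrals of $W(t_*,\cdot)$ vanish, so $W=0$.

For paths started at $(t,x)$, the density of the second law with respect to the first is therefore $\exp\{\beta(h,o_h)-\beta(t,x)\}$. At $t=0$, equality of the kernels makes $\beta(h,\cdot)$ constant, hence zero. Since the density has mean one, $\beta(t,x)=0$ for all $(t,x)$. ∎

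We turn to Algorithm 1. A convergence rate requires identifiability to first order, which follows from the matrix case of Theorem 4.3.

**Lemma 4.8** *Under Assumptions 3.2 and 3.3, $\Phi_\vartheta(x)$ and its first two derivatives in $\vartheta$ are bounded and continuous on $\Theta\times\mathbb R$. Moreover:*

1) *if $\Phi_\vartheta(x)=\Phi_\theta(x)$ for all $x$, then $\vartheta=\theta$;*

2) *if the directional derivative $\partial_v\Phi_\theta(x)$ is zero for all $x$, then $v=0$.*

*Proof* The noise is additive, so the solution started at $x$ is pathwise $C^2$ in $\vartheta$. Its derivative in the direction $v$ solves

$$\dot y_t=\vartheta^{\mathrm T}\partial_x\varphi(t,o_t)\,y_t+v^{\mathrm T}\varphi(t,o_t),\qquad y_0=0.$$

By the Gronwall inequality, the derivatives of order $j=1,2$ are $O\big((1+|x|+\sup_{t\le h}|n_t|)^j\big)$, uniformly on $\Theta$. Dominated convergence gives the first assertion. Statement 1) follows from Corollary 4.6 and the linear independence of the entries of $\varphi$.

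For 2), the hypothesis says that $\mathrm i\nu\,\mathbb E[y_h\mathrm e^{\mathrm i\nu o_h}]=0$ for all $\nu$ and $x$. Hence $\mathbb Ey_h=0$. As $x\to+\infty$, the path meets $[-\rho,\rho]$ during $[0,h]$ with probability $O(\mathrm e^{-cx^2})$. Otherwise it coincides with the path of the affine system, whose mean is

$$\overline o_t=\mathrm e^{\theta^{(1)}t}x+\theta^{(2)}\int_0^t\mathrm e^{\theta^{(1)}s}ds.$$

Thus

$$0=\mathbb Ey_h=\int_0^h\mathrm e^{\theta^{(1)}(h-t)}\big(v^{(1)}\overline o_t+v^{(2)}\big)dt+o(1).$$

This forces first $v^{(1)}=0$ and then $v^{(2)}=0$.

The drifts $(\theta+\varepsilon v)^{\mathrm T}\varphi$ therefore share the frame (14). Their normal forms are $\partial_x(\Psi+\varepsilon\chi)$, where $\chi$ is $\int_0^xv^{\mathrm T}\varphi(t,x')dx'$ expressed in the new frame. The functions $\chi$, $\partial_t\chi$, $\partial_x\chi$ and $\partial_x^2\chi$ are bounded. The potential (15) becomes $V+\varepsilon W+O(\varepsilon^2)$, where

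$$W=-\partial_t\chi-\tfrac12\partial_x^2\chi-\partial_x\Psi\,\partial_x\chi.$$

The derivative of (17) in $\varepsilon$ at zero is bounded by a constant times $\widetilde p$. Its Fourier transform in $y$ vanishes by hypothesis, so the derivative itself is zero. With $U'=\int_0^HU(H,t)W(t)U(t)dt$, this means

$$U'-U(H)\chi(0,\cdot)=-\chi(H,\cdot)U(H).$$

This is the lower left entry of (9), on $[0,H]$, for

$$V_1=\begin{pmatrix}V&0\\W&V\end{pmatrix},\qquad V_2=\begin{pmatrix}V&0\\0&V\end{pmatrix},\qquad J_t=\begin{pmatrix}1&0\\-\chi(t,\cdot)&1\end{pmatrix},\quad t=0,H.$$

The other entries of (9) hold trivially. By (10), $\chi(H,\cdot)$ is constant, $C_{11}\equiv1$, and $W=\dot C_{21}$ depends only on time. The Itô formula for the normal form now gives

$$\chi(t,x)=\chi(H,0)+\int_t^HW(s)ds.$$

So $\partial_x\chi=0$. Hence $v^{\mathrm T}\varphi=0$ and $v=0$. ∎

**Theorem 4.9** *Under Assumptions 3.2 and 3.3, Algorithm 1 satisfies*

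$$\|\theta_N-\theta\|=O\bigg(\sqrt{\frac{\log\log N}N}\bigg)\quad\text{a.s.}$$

*Moreover, almost surely $\theta_N$ and $\theta$ have the same support for all large $N$.*

*Proof* Write $x_k=o_{t_k}$. This is a time-homogeneous Markov chain, and variation of constants gives $\mathbb E(|x_1|\mid x_0=x)\le\mathrm e^{\theta^{(1)}h}|x|+c$. By (18), its transition density has a positive lower bound on bounded sets. So Lemma 2.3 applies.

On the compact set $\{(\vartheta,v):\vartheta\in\Theta,\ \|v\|=1,\ \vartheta-\theta=\|\vartheta-\theta\|v\}$, define

$$\Gamma(\vartheta,v,x)=\int_0^1\partial_v\Phi_{\theta+s(\vartheta-\theta)}(x)\,ds.$$

Then $\Phi_\vartheta-\Phi_\theta=\|\vartheta-\theta\|\Gamma$. The function $\int\|\Gamma\|_{\mathcal G}^2\,d\Pi$ is continuous on this set. It is positive for $\vartheta\ne\theta$ by Lemma 4.8 1), and for $\vartheta=\theta$ by Lemma 4.8 2). By Lemma 2.3, there is $c_0>0$ such that almost surely, for all large $N$,

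$$\sum_{k<N}\|\Phi_\vartheta(x_k)-\Phi_\theta(x_k)\|_{\mathcal G}^2\ge c_0N\|\vartheta-\theta\|^2,\qquad\vartheta\in\Theta.\tag{20}$$

The errors $e_{k+1}=z_{k+1}-\Phi_\theta(x_k)$ form a bounded martingale difference sequence. Taylor's formula with integral remainder gives

$$\sum_{k<N}\langle e_{k+1},\Phi_\vartheta(x_k)-\Phi_\theta(x_k)\rangle=(\vartheta-\theta)^{\mathrm T}M_N+(\vartheta-\theta)^{\mathrm T}R_N(\vartheta)(\vartheta-\theta).\tag{21}$$

Here $M_N$ is a martingale with bounded increments. The maximal Azuma inequality at dyadic times and the Borel–Cantelli lemma give $M_N=O(\sqrt{N\log\log N})$ a.s. The summands of $R_N(\vartheta)$ are bounded continuous functions of $(\vartheta,x_k,x_{k+1})$ with conditional mean zero. Hence $\sup_\vartheta\|R_N(\vartheta)\|=o(N)$ a.s. by Lemma 2.3.

By (7), at $\vartheta=\widehat\theta_N$ the left side of (20) is at most twice the left side of (21). Therefore

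$$(c_0-o(1))N\|\widehat\theta_N-\theta\|^2\le2\|M_N\|\,\|\widehat\theta_N-\theta\|.$$

This gives the stated rate for $\widehat\theta_N$. The rate is $o(N^{-1/4})$, so Step 3 eventually removes exactly the entries where $\theta$ is zero, and this does not increase the error. ∎

## 5 An Example

Let $g\not\equiv0$ be a smooth function with compact support, and take

$$\varphi(t,x)=\Big[x,\ 1,\ g(x)\sin\frac{2\pi t}h,\ \cdots,\ g(x)\sin\frac{2\pi(m-2)t}h\Big]^{\mathrm T}.$$

Every sampled regressor equals $[o_{t_k},1,0,\cdots,0]^{\mathrm T}$. Their Gram matrix has rank at most two, so the compressed excitation condition of [4] fails for every sensing matrix with more than two rows. Nevertheless, under Assumption 3.3, Theorem 4.9 recovers all $m$ coefficients, including those of terms that are switched off whenever a sample is taken.

Both the nonlinearity and the noise are needed. If $g$ is replaced by $1$, the periodic terms form an additive input, and the samples depend on it through a single weighted integral. If the noise is removed and $\theta^{(1)}=\theta^{(2)}=0$, the system is $\dot o=s(t)g(o)$ with $\int_0^hs\,dt=0$. Its one-step map is then the identity for all values of the remaining coefficients. With the noise present, Corollary 4.6 distinguishes all these values.

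A first-order calculation shows where the information is stored. Let $b=\varepsilon f(t,x)$ with $f$ smooth and compactly supported, and let $\widehat f$ be its Fourier transform in $x$. Duhamel's formula gives

$$\int\mathrm e^{-\mathrm i\kappa x}\,\partial_\varepsilon\big|_{\varepsilon=0}\mathbb E\big(\mathrm e^{\mathrm i\nu o_h}\mid o_0=x\big)dx=\mathrm i\nu\,\mathrm e^{-\nu^2h/2}\int_0^h\mathrm e^{(\nu^2-\kappa^2)t/2}\widehat f(t,\kappa-\nu)\,dt.$$

For each nonzero spatial frequency $\kappa-\nu$, the samples thus contain the Laplace transform of its time profile. Laplace inversion is badly conditioned, so the constant in Theorem 4.9 should be expected to grow quickly with the time resolution of the regressors.

## 6 Concluding Remarks

For the admissible drifts of Definition 2.4, one transition law determines the whole time-varying feedback between two samples, up to a stroboscopic frame. The proof rests on a uniqueness theorem for heat equations with bounded measurable time-dependent potentials. Under Assumptions 3.2 and 3.3, parameter estimation then needs neither shrinking intervals nor excitation at the sampling instants.

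Some natural systems are not covered. These include a saturation with a time-varying gain, a spatially periodic nonlinearity combined with a nonzero linear term, non-gradient vector drifts without compact support, and feedback with memory. Quantitative stability estimates and a recursive algorithm also remain open.
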